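\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{xspace}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\LRA}{\textsc{$\ell_1$-Rank-$r$ Approximation over GF(2)}\xspace}
\newcommand{\rcenter}{\textsc{Binary Constrained $k$-Center}\xspace}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\hd}{d_H}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\textbox}[1]{\par\medskip\noindent
\fbox{\begin{minipage}{.96\textwidth}#1\end{minipage}}\par\medskip}

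\title{A simple approximation scheme for low-rank binary matrices\\ in column-sum norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \LRA, a binary $m\times n$ matrix is to be approximated by a binary matrix of rank at most $r$, with as few errors as possible in the worst column. Fomin, Golovach, Panolan, and Simonov proved that a $(1+\varepsilon)$-approximation can be found in randomized time $m^{\OO(1)}n^{\OO(2^{4r}\varepsilon^{-4})}$. We give a short, self-contained proof of their theorem that uses neither dimension reduction nor linear programming. The algorithm guesses a constant number of columns, together with their coefficients, and lets them vote on each row independently. The same argument lowers the exponent of $n$ to $\OO(r^3\varepsilon^{-3})$ and can be made deterministic.
\end{abstract}

\section{Introduction}\label{sec:intro}

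A standard way to summarize a data matrix $\bA$ is to replace it by a nearby matrix $\bB$ of small rank. How hard it is to find $\bB$ depends on the field and on the meaning of ``nearby''. Over the reals, a truncated singular value decomposition is optimal in both the Frobenius and the spectral norm. When the data are binary, one often wants $\bB$ to be binary too, and there are two natural ways to measure the error. One can count all the entries in which $\bA$ and $\bB$ differ. Or, if every data point has to be represented well, one can count them in the worst column only. For $m\times n$ matrices, the second measure is the \emph{column-sum norm}
\[
\|\bA-\bB\|_1=\max_{1\le j\le n}\sum_{i=1}^m|a_{ij}-b_{ij}|.
\]
The resulting problem is called \LRA. Its input is a binary matrix $\bA$ and a positive integer $r$, and the task is to
\begin{equation}\label{eq:problem}
\text{minimize }\|\bA-\bB\|_1\text{ over binary matrices $\bB$ of GF(2)-rank at most $r$.}
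\end{equation}
Fomin, Golovach, Panolan, and Simonov~\cite{FGPS} observed that \eqref{eq:problem} is NP-hard even for $r=1$, and gave the first polynomial time approximation scheme (PTAS) for every fixed $r$.

\begin{theorem}[\cite{FGPS}]\label{thm:main}
Let $0<\varepsilon<1$. A randomized algorithm finds a $(1+\varepsilon)$-approximate solution to \LRA in time $m^{\OO(1)}n^{\OO(2^{4r}\varepsilon^{-4})}$.
\end{theorem}

We give a simpler proof of Theorem~\ref{thm:main}, and of the more general clustering theorem from which it is derived in~\cite{FGPS}. The proof consists of two short greedy arguments, and the only tool it needs from probability is Markov's inequality.

\paragraph*{Related work.}
For the total number of errors, efficient approximation schemes are due to Ban et al.~\cite{Ban} and Fomin et al.~\cite{FGLPS}. The column-sum version is closer to \textsc{Closest String}, which asks for the smallest Hamming ball containing $n$ given strings. Li, Ma, and Wang~\cite{LMW} obtained a PTAS for that problem. They fix the positions where a few guessed strings agree, and treat the other positions by brute force or by rounding a linear program. Ma and Sun~\cite{MS} reduced the exponent of $n$ to $\OO(\varepsilon^{-2})$, which is better than our bound in this special case. See also the algorithm of Mazumdar, Polyanskiy, and Saha~\cite{MPS}, again based on a linear program, and the recent exact algorithm of Fischer and Habib~\cite{FH}, whose running time is exponential in the radius. These \textsc{Closest String} algorithms look for a single center, so they never have to decide which input vector belongs to which center.

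The only earlier proof of Theorem~\ref{thm:main} that we know is the one in~\cite{FGPS}. It first makes that decision for all $n$ vectors, using the dimension reduction theorem of Ostrovsky and Rabani~\cite{OR}. It then extends the method of~\cite{LMW} to a partitioned version of the problem. This leads to a further version with additive offsets, which is solved by linear programming and randomized rounding.

We keep three things from this line of work: the encoding as constrained clustering~\cite{FGLPS,FGPS}, the idea of fixing the positions where a few vectors agree, and the distinction between a small and a large optimum~\cite{LMW}. In particular, our Lemma~\ref{lem:shrink} is a variant of Lemmas~3 and~4 of~\cite{FGPS}, which we prove directly. Our contribution is to replace the dimension reduction, both auxiliary problems, and the linear program by the single Lemma~\ref{lem:reweight}.

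The technique behind that lemma is the classical analysis of multiplicative weights~\cite{LW,AHK}. Hardt and Rothblum~\cite{HR}, among others, use it to show that a few updates produce a distribution that passes many linear tests, and Young~\cite{Young} uses exponential weights to do randomized rounding without solving a linear program. The idea of guessing the clusters of only a few badly served points comes from the Euclidean $k$-center algorithm of B\u{a}doiu, Har-Peled, and Indyk~\cite{BHI}; see Abbasi et al.~\cite{Abbasi} for a general framework.

\paragraph*{Our approach.}
We first outline the three steps of the proof, treating $r$ and $\varepsilon$ as constants and writing $d$ for the optimum.

\medskip\noindent\textbf{Step 1.}
We view the $2^r$ linear combinations of $r$ unknown vectors as the centers of a clustering. Linearity constrains each position of these centers separately.

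\medskip\noindent\textbf{Step 2.}
By guessing a few input vectors and their clusters, we shrink the search space to $2^{\OO(d)}$ solutions, one of which is nearly optimal. If $d=\OO(\log n)$, uniform sampling now finds it.

\medskip\noindent\textbf{Step 3.}
For larger $d$ we bias the sampling. Suppose that some input vector is, in expectation, too far from each center. We guess this vector and its cluster, and slightly penalize every disagreement with it. This multiplies the probability of the nearly optimal solution by $2^{\Omega(d)}$. That probability was $2^{-\OO(d)}$ at the start, so after a constant number of guesses no such vector is left. As $d$ is large, a random solution is then likely to be good.

\medskip
We now make these steps precise.

\medskip\noindent\textbf{Step 1: Constrained clustering.}
We write $[k]=\{1,\dots,k\}$, and $\hd$ denotes the Hamming distance. For a tuple $C=(\bc_1,\dots,\bc_k)$ of \emph{centers} in $\{0,1\}^m$ and a \emph{position} $j\in[m]$, put $C[j]=(\bc_1[j],\dots,\bc_k[j])$. The following problem was introduced in~\cite{FGPS}.

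\textbox{\rcenter\\
\textbf{Input:} A collection $X$ of $n$ vectors in $\{0,1\}^m$, a positive integer $k$, and nonempty sets $R_1,\dots,R_m\subseteq\{0,1\}^k$.\\
\textbf{Task:} Call $C=(\bc_1,\dots,\bc_k)$ a \emph{solution} if $C[j]\in R_j$ for all $j\in[m]$. Find a solution minimizing $\cost(C)=\max_{\bx\in X}\min_{i\in[k]}\hd(\bx,\bc_i)$.}

Vectors may be repeated in $X$. We assume $n\ge2$, since for a single vector one can try each $i\in[k]$ and optimize every position separately. Throughout, $d$ denotes the minimum cost of a solution. The algorithm does not need to know it.

\begin{theorem}\label{thm:center}
Let $0<\varepsilon<1$. In time $m^{\OO(1)}(kn)^{\OO(k^2/\varepsilon^3)}$ one can compute a solution to \rcenter that has cost at most $(1+\varepsilon)d$ with probability at least $1-n^{-2}$.
\end{theorem}

Since $kn\le n^k$, the running time is at most $m^{\OO(1)}n^{\OO((k/\varepsilon)^3)}$. Thus Theorem~\ref{thm:center} contains Theorem~2 of~\cite{FGPS}, where the exponent is $\OO((k/\varepsilon)^4)$. Problem~\eqref{eq:problem} is a special case with $k=2^r$ (Lemma~\ref{lem:encode} in Section~\ref{sec:applications}), so Theorem~\ref{thm:main} follows as well.

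\medskip\noindent\textbf{Step 2: Shrinking the search space.}
Let $0<\delta\le1$ be an accuracy parameter. A \emph{hint} is a pair $(\bx,i)\in X\times[k]$, to be read as ``$\bx$ belongs to the $i$th center''. A list of hints may contain repetitions.

\begin{definition}
Let $S$ be a list of hints. A tuple $t\in R_j$ \emph{fits $S$} at position $j$ if $t[i]=\bx[j]$ for all $(\bx,i)\in S$. If no tuple of $R_j$ does, then $j$ is \emph{free} for $S$. Let $\Omega_S$ be the set of solutions $C$ such that, at each position $j$ that is not free, $C[j]$ is the lexicographically first tuple of $R_j$ that fits $S$.
\end{definition}

\begin{lemma}\label{lem:shrink}
There is a list $S$ of at most $2k/\delta$ hints such that $|\Omega_S|\le 2^{2k^2d/\delta}$ and $\Omega_S$ contains a solution of cost at most $(1+\delta)d$.
\end{lemma}

\noindent\textbf{Step 3: Reweighting.}
For a second list of hints $T$, let $\mu_{S,T}$ be the probability distribution on $\Omega_S$ with
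\begin{equation}\label{eq:mu}
\mu_{S,T}(C)\quad\text{proportional to}\quad\prod_{(\bx,i)\in T}(1+\delta)^{-\hd(\bx,\bc_i)}.
\end{equation}
Both the set $\Omega_S$ and the weight in \eqref{eq:mu} are products over the positions. Hence $C[1],\dots,C[m]$ are independent under $\mu_{S,T}$, and sampling amounts to a noisy vote. At a free position $j$, we choose $t\in R_j$ with probability proportional to $(1+\delta)^{-a}$, where $a$ counts the hints $(\bx,i)\in T$ with $t[i]\ne\bx[j]$. At the other positions there is no choice.

\begin{lemma}\label{lem:reweight}
Let $S$ be a list of hints and let $D>0$. If $\Omega_S$ contains a solution of cost at most $D$, then there is a list $T$ of at most $\ln|\Omega_S|/(\delta^2D)$ hints such that a sample from $\mu_{S,T}$ has cost at most $(1+\delta)^4D$ with probability at least $1-ne^{-\delta^2D}$.
\end{lemma}

\paragraph*{Putting together.}
We derive Theorem~\ref{thm:center} from the two lemmas. Set $\delta=1/\lceil10/\varepsilon\rceil$, so that $(1+\delta)^5\le e^{\varepsilon/2}\le1+\varepsilon$, and set $L=2k^2/\delta^3$. The whole algorithm is as follows.

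\textbox{For every pair of lists $S,T$ of at most $L$ hints each, draw $(2n)^{L+1}$ independent samples from $\mu_{S,T}$. Return the cheapest solution drawn.}

For the analysis, take $S$ from Lemma~\ref{lem:shrink}. It has at most $L$ hints, and $\ln|\Omega_S|\le L\delta^2d$.
\begin{itemize}
\item If $\delta^2d\le\ln(2n)$, then $|\Omega_S|\le(2n)^L$. Let $T$ be empty. Then $\mu_{S,T}$ is uniform, so a sample has cost at most $(1+\delta)d$ with probability at least $(2n)^{-L}$.
\item If $\delta^2d>\ln(2n)$, take $T$ from Lemma~\ref{lem:reweight} with $D=(1+\delta)d$. It has at most $L$ hints, and a sample has cost at most $(1+\delta)^5d$ with probability at least $1/2$.
\end{itemize}
In either case the algorithm tries a pair $S,T$ for which each sample is $(1+\varepsilon)$-approximate with probability at least $(2n)^{-L}$. It therefore fails with probability at most $e^{-2n}\le n^{-2}/2$.

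There are at most $(kn+1)^{2L}$ pairs of lists. Drawing and evaluating one sample takes time polynomial in $m$, $n$, $k$, $L$, and $\max_j|R_j|\le2^k$.\footnote{The weights at a position can be scaled to integers with $L^{\OO(1)}$ bits. If only fair coins are available, make each of the $N$ random choices of the algorithm by rejection sampling, and choose arbitrarily after $\OO(\log(Nn))$ rejections. This adds at most $n^{-2}/2$ to the failure probability.} The total time is $m^{\OO(1)}(kn)^{\OO(L)}$, which proves Theorem~\ref{thm:center}.

\medskip
Sections~\ref{sec:shrink} and~\ref{sec:reweight} prove the two lemmas. Section~\ref{sec:applications} returns to matrices.

\section{Proof of Lemma~\ref{lem:shrink}}\label{sec:shrink}

We start with one vector from each optimal cluster, and add badly served vectors until there are none.

\begin{proof}
Fix an optimal solution $C^*=(\bc_1^*,\dots,\bc_k^*)$, and call a hint $(\bx,i)$ \emph{true} if $\hd(\bx,\bc_i^*)\le d$. Every $\bx\in X$ occurs in a true hint. Let $I$ be the set of indices that occur in true hints, and let $S_0$ consist of one true hint for each $i\in I$. Then $|S_0|\le k$, and
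\begin{equation}\label{eq:determined}
\text{for all $j\in[m]$ and $i\in I$, the tuples that fit $S_0$ at $j$ have the same $i$th entry.}
\end{equation}
Let $W$ be the set of positions $j$ at which $C^*[j]$ does not fit $S_0$. Each true hint disagrees with $C^*$ in at most $d$ positions, so $|W|\le kd$.

Start with $S=S_0$. Let $G=(\bg_1,\dots,\bg_k)$ be the member of $\Omega_S$ that agrees with $C^*$ at all positions free for $S$. If $\cost(G)\le(1+\delta)d$, stop. Otherwise some true hint $(\bx,i)$ has $\hd(\bx,\bg_i)>(1+\delta)d$. Append it to $S$, recompute $G$, and repeat.

We claim that each appended hint turns more than $\delta d$ positions of $W$ from non-free to free. Consider $S$ and $G$ just before $(\bx,i)$ is appended. Since $\hd(\bx,\bg_i)-\hd(\bx,\bc_i^*)>\delta d$, more than $\delta d$ positions $j$ satisfy
\[
\bg_i[j]\ne\bx[j]=\bc_i^*[j].
\]
Such a position is not yet free, because $G$ and $C^*$ differ there. So $G[j]$ fits $S$, and in particular $S_0$. By \eqref{eq:determined}, every tuple that fits $S_0$ at $j$ has $i$th entry $\bg_i[j]$. This entry differs from $\bc_i^*[j]$, so $j\in W$. It also differs from $\bx[j]$, so $j$ becomes free when $(\bx,i)$ is appended. This proves the claim.

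Free positions stay free and $|W|\le kd$, so at most $k/\delta$ hints are appended (none if $d=0$, as $W$ is then empty). Thus the process stops with $|S|\le k+k/\delta\le2k/\delta$ and $\cost(G)\le(1+\delta)d$. At each free position, $C^*$ disagrees with one of the hints of $S$, all of which are true. Hence at most $|S|d\le2kd/\delta$ positions are free. Each offers $|R_j|\le2^k$ choices, which gives the bound on $|\Omega_S|$.
\end{proof}

\section{Proof of Lemma~\ref{lem:reweight}}\label{sec:reweight}

Again we add badly served vectors one at a time. Now progress is measured by the probability of one fixed good solution.

\begin{proof}
Write $\mu_T$ for $\mu_{S,T}$, and $\E_T$ for the expectation over $C$ drawn from $\mu_T$. For any hint $(\bx,i)$, the distance $\hd(\bx,\bc_i)$ is a sum of $m$ independent $0$-$1$ variables. If their means are $p_1,\dots,p_m$, then for every $z>0$,
\begin{equation}\label{eq:moment}
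\E_T\bigl[z^{\hd(\bx,\bc_i)}\bigr]=\prod_{j=1}^m\bigl(1+(z-1)p_j\bigr)\le\exp\bigl((z-1)\,\E_T[\hd(\bx,\bc_i)]\bigr).
\end{equation}
We also use the inequalities $\delta/(1+\delta)\le\ln(1+\delta)\le\delta$. Let $G=(\bg_1,\dots,\bg_k)\in\Omega_S$ have cost at most $D$, and put $M=(1+\delta)^2D$.

Start with $T$ empty. As long as some $\bx\in X$ has $\E_T[\hd(\bx,\bc_i)]>M$ for all $i\in[k]$, choose $i$ with $\hd(\bx,\bg_i)\le D$ and append $(\bx,i)$ to $T$. If $T'$ denotes the longer list, then \eqref{eq:mu}, and \eqref{eq:moment} with $z=1/(1+\delta)$, give
\[
\frac{\mu_{T'}(G)}{\mu_T(G)}
=\frac{(1+\delta)^{-\hd(\bx,\bg_i)}}{\E_T\bigl[(1+\delta)^{-\hd(\bx,\bc_i)}\bigr]}
\ge\frac{e^{-\delta D}}{e^{-\delta M/(1+\delta)}}
=e^{\delta^2D}.
\]
The probability of $G$ starts at $1/|\Omega_S|$ and never exceeds $1$. So the process stops after at most $\ln|\Omega_S|/(\delta^2D)$ steps.

Consider the final list $T$. For $\bx\in X$, let $i(\bx)$ be the first index $i$ that minimizes $\E_T[\hd(\bx,\bc_i)]$. This minimum is at most $M$, since the process has stopped. Put
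\begin{equation}\label{eq:phi}
\Phi(C)=\sum_{\bx\in X}(1+\delta)^{\hd(\bx,\bc_{i(\bx)})}.
\end{equation}
By \eqref{eq:moment} with $z=1+\delta$, we have $\E_T[\Phi]\le ne^{\delta M}$. On the other hand, if $\cost(C)>(1+\delta)^4D=(1+\delta)^2M$, then one term of $\Phi(C)$ exceeds $(1+\delta)^{(1+\delta)^2M}\ge e^{\delta(1+\delta)M}$. By Markov's inequality, this happens with probability at most $ne^{-\delta^2M}\le ne^{-\delta^2D}$.
\end{proof}

\section{Applications}\label{sec:applications}

It remains to express \eqref{eq:problem} as a clustering problem. We use the encoding of~\cite{FGLPS,FGPS}.

\begin{lemma}\label{lem:encode}
An instance $(\bA,r)$ of \LRA can be turned into an instance of \rcenter with the same $m$, $n$, and optimum, and with $k=2^r$. Any solution $C$ of the latter yields a matrix $\bB$ of rank at most $r$ with $\|\bA-\bB\|_1=\cost(C)$. Both conversions take time $(2^rmn)^{\OO(1)}$.
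\end{lemma}

\begin{proof}
Let $X$ consist of the columns of $\bA$, index the centers by the vectors $\bv\in\{0,1\}^r$, and let every $R_j$ be
\[
R=\bigl\{(\bu^\intercal\bv)_{\bv\in\{0,1\}^r}:\bu\in\{0,1\}^r\bigr\},
\]
with products over GF(2). Choosing one $\bu$ for each position means choosing the rows of a binary $m\times r$ matrix $\bU$. So the solutions are exactly the tuples $C=(\bU\bv)_{\bv}$. For such a tuple, $\cost(C)$ is the minimum of $\|\bA-\bU\bV\|_1$ over binary $r\times n$ matrices $\bV$. A best $\bB=\bU\bV$ is obtained by replacing each column of $\bA$ with its nearest center. Finally, the products $\bU\bV$ are exactly the matrices of rank at most $r$.
\end{proof}

Lemma~\ref{lem:encode} and Theorem~\ref{thm:center} complete the proof of Theorem~\ref{thm:main}. The rest of this section records further consequences, which that proof does not need.

\paragraph*{Boolean rank and projective $k$-center.}
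The two other applications in~\cite{FGPS} carry over. The first is \eqref{eq:problem} with the Boolean rank in place of the GF(2)-rank. The second is \textsc{Binary Projective $k$-Center}. It asks for $k$ subspaces of $\mathrm{GF}(2)^m$, each of dimension at most $r$, that minimize the largest Hamming distance from a vector of $X$ to their union.

\begin{corollary}\label{cor:others}
These two problems have randomized $(1+\varepsilon)$-approximation algorithms with running times $m^{\OO(1)}n^{\OO((2^r/\varepsilon)^3)}$ and $m^{\OO(1)}n^{\OO((k2^r/\varepsilon)^3)}$, respectively.
\end{corollary}

\begin{proof}
A matrix has Boolean rank at most $r$ exactly when it is a product $\bU\bV$ with inner dimension $r$, computed with $1+1=1$. So the proof of Lemma~\ref{lem:encode} applies with Boolean products. For the second problem, use $k$ groups of $2^r$ centers, and let every $R_j$ consist of all concatenations of $k$ tuples from $R$. In both cases apply Theorem~\ref{thm:center}.
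\end{proof}

\paragraph*{An exponent polynomial in $r$.}
Over GF(2), the initial list $S_0$ only has to cover a basis.

\begin{corollary}\label{cor:poly}
Theorem~\ref{thm:main} holds with running time $m^{\OO(1)}(2^rn)^{\OO(r^2/\varepsilon^3)}\le m^{\OO(1)}n^{\OO(r^3/\varepsilon^3)}$.
\end{corollary}

\begin{proof}
The bounds in Lemma~\ref{lem:shrink} depend on $k$ through only two facts: $|R_j|\le2^k$, and some list $S_0$ of at most $k$ true hints satisfies \eqref{eq:determined}. For the instance in Lemma~\ref{lem:encode}, both hold with $r$ in place of $k$. Indeed, $|R|=2^r$. Moreover, the entry $\bu^\intercal\bv$ of a tuple is linear in its index $\bv$, so it suffices to put in $S_0$ one true hint for each member of a maximal linearly independent subset of $I\subseteq\{0,1\}^r$. We may therefore run the algorithm with $L=2r^2/\delta^3$. There are $2^rn$ hints, and one sample takes time $(2^rmnL)^{\OO(1)}$.
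\end{proof}

\paragraph*{Deterministic algorithms.}
The sampling can be replaced by the method of conditional expectations~\cite{Raghavan}.

\begin{corollary}
Theorems~\ref{thm:main} and~\ref{thm:center} and Corollaries~\ref{cor:others} and~\ref{cor:poly} hold with deterministic algorithms.
\end{corollary}

\begin{proof}
For each $S$ with $|\Omega_S|\le(2n)^L$, try all members of $\Omega_S$. This covers the case $\delta^2d\le\ln(2n)$. In addition, for each pair $S,T$, define $\Phi$ by \eqref{eq:phi} and fix $C[1],\dots,C[m]$ in turn, never increasing the conditional expectation of $\Phi$ under $\mu_{S,T}$. By independence, each of these expectations is a sum of $n$ products of $m$ explicit rational numbers, so the time bounds are unchanged. The result satisfies $\Phi(C)\le\E_T[\Phi]$. If $\delta^2d>\ln(2n)$, then for the pair given by Lemmas~\ref{lem:shrink} and~\ref{lem:reweight}, with $M=(1+\delta)^3d$, we get $\Phi(C)\le ne^{\delta M}<e^{\delta(1+\delta)M}$. As shown after \eqref{eq:phi}, this forces $\cost(C)\le(1+\delta)^5d$.
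\end{proof}

\end{document}
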